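\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage[colorlinks=true]{hyperref}

\def\eps{\varepsilon}
\def\herd{\mathrm{herd}}
\def\cU{{\mathcal U}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\title{\bf Optimal immunity control for the SIR epidemic model: a short proof by direct comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider an SIR epidemic that starts with a positive proportion of infected and before herd immunity is reached. Its transmission rate may be multiplied, during a fixed period $[0,T]$, by a measurable factor with values in $[\alpha,1]$, where $0\leq\alpha<1$.
Bliman, Duprez, Privat and Vauchelet proved that exactly one such policy maximizes the final proportion of susceptibles: wait, possibly for zero time, and then apply the strongest lockdown until time $T$. They also characterized the waiting time.
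We deduce these results from one inequality, which compares an arbitrary policy with a delayed lockdown and follows from $1-e^{-z}\leq z$ and an integrating factor.
The proof requires no maximum principle, no compactness in the space of controls and no differentiation with respect to the switching time. It treats partial and total lockdowns together.
\end{abstract}

\section{Introduction}

The SIR model of Kermack and McKendrick \cite{KM} is the usual first setting in which to ask when a temporary lockdown should take place. It describes the proportions $S$, $I$, $R$ of susceptible, infected and removed individuals by
\[
\dot S=-\beta SI,\qquad \dot I=\beta SI-\nu I,\qquad \dot R=\nu I,
\]
with transmission rate $\beta>0$ and removal rate $\nu>0$. The infection recedes once $S$ has dropped below the {\em herd immunity} threshold
\[
S_\herd:=\frac{\nu}{\beta}.
\]
Many people are still contagious at that moment, so the limit $S_\infty$ of $S$ may be much smaller than $S_\herd$. The problem studied here is to reduce this gap as far as possible, by distancing measures of limited intensity that must end at a prescribed date $T$.

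This problem was solved by Bliman, Duprez, Privat and Vauchelet \cite{BDPV}. Their proof has three stages. An optimal control is obtained by weak-star compactness. The Pontryagin maximum principle and a study of the switching function then show that it switches at most once before $T$. Finally, uniqueness is derived by differentiating the trajectory, the cost and an auxiliary function $\psi$ with respect to the switching time, with a separate argument for total lockdown.

In parallel work, Ketcheson \cite{Ket} solved the case of total lockdown. He combined an existence theorem, the maximum principle and a comparison of travel times in the phase plane, and he remarked that the nonconvexity of the system appears to rule out the standard sufficient conditions.

Several variants have also been treated. Bliman and Duprez \cite{BD} let the intervention period start at any date, taking the theorem of \cite{BDPV} as their point of departure. Quarantines of prescribed total length are studied in \cite{FIL}, and integral constraints on the control in \cite{BL,BBLRV}. An integral constraint is added to the present problem in \cite{BPPVS}, and a bound on the proportion of infected in \cite{BPSV}; these two works again rely on the maximum principle.

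This article gives a shorter and more elementary proof of the main results of \cite{BDPV}. Instead of deriving necessary conditions, we bound the difference between the outcome of any control and that of any delayed lockdown. The function $\psi$ appears as a factor in this bound, and existence, uniqueness and the form of the optimum follow together once the delay is suitably chosen.

Some ingredients are borrowed. Taking the integral of $I$ as an unknown goes back to \cite{KM}. The reduction to a finite horizon (Lemma~\ref{lem:final}) is found in \cite{BDPV,Ket}, and $\psi$ was introduced in \cite{BDPV}. Proving optimality by replacing a concave function with its tangent is the idea behind Mangasarian's sufficiency theorem \cite{Man}. Our contribution is the comparison inequality of Proposition~\ref{prop:main}, which to our knowledge is new. No result of the works just cited is assumed in the proofs.

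The statements are gathered in Section~\ref{sec:results}: the inequality in Section~\ref{sec:ineq}, the solution of the control problem in Section~\ref{sec:opt}, and a consequence for the minimal time problem in Section~\ref{sec:time}. Section~\ref{sec:proofs} contains the proofs.

\section{Main results}
\label{sec:results}

Throughout, $T>0$ and $\alpha\in[0,1)$, and the initial data satisfy\footnote{The condition $I_0>0$ is implicit in \cite{BDPV}: if $I_0=0$, every control gives the same trajectory.}
\[
S_0>S_\herd,\qquad I_0>0,\qquad S_0+I_0\leq1.
\]
The controlled system is
\begin{equation}\label{SIR}
\dot S=-u\beta SI,\qquad \dot I=u\beta SI-\nu I,\qquad (S,I)(0)=(S_0,I_0),
\end{equation}
where $u$ ranges over
\[
\cU_{\alpha,T}:=\{u\in L^\infty(0,+\infty):\ \alpha\leq u\leq1\text{ on }[0,T],\ u=1\text{ on }(T,+\infty)\}.
\]
Controls that agree almost everywhere are identified. With $S_\infty(u):=\lim_{t\to+\infty}S(t)$, the problem reads
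\begin{equation}\tag{$\mathcal P_{\alpha,T}$}\label{OCP}
\boxed{S^*_{\infty,\alpha,T}:=\sup_{u\in\cU_{\alpha,T}}S_\infty(u).}
\end{equation}

\subsection{Toward the optimal control: a comparison inequality}
\label{sec:ineq}

To a control $u\in\cU_{\alpha,T}$ with trajectory $(S,I)$ we attach the two nonnegative numbers
\[
G(u):=\int_0^T(1-u)I\,dt,\qquad K(u):=\int_0^T(u-\alpha)I\,dt.
\]
The first measures the contacts of infected people that the policy prevents. The second measures those that it could have prevented but allows. We shall see in Lemma~\ref{lem:final} that maximizing $S_\infty$ is the same as maximizing $G$.

For $\tau\in[0,T]$, the lockdown delayed until time $\tau$ is
\[
u_\tau:=\mathds 1_{[0,\tau)}+\alpha\mathds 1_{[\tau,T]}+\mathds 1_{(T,+\infty)}.
\]
We write $(S^\tau,I^\tau)$ for its trajectory, so that $(S^T,I^T)$ is the uncontrolled epidemic, and we set
\begin{equation}\label{eq:psi}
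\psi(\tau):=(1-\alpha)\beta I^\tau(T)\int_\tau^T\frac{S^\tau(t)}{I^\tau(t)}\,dt-1.
\end{equation}

\begin{proposition}\label{prop:main}
For every $\tau\in[0,T]$ and every $u\in\cU_{\alpha,T}$ different from $u_\tau$,
\begin{equation}\label{eq:main}
\boxed{G(u)-G(u_\tau)<\psi(\tau)\,\bigl(K(u)-K(u_\tau)\bigr).}
\end{equation}
\end{proposition}

\subsection{The optimal control and its switching time}
\label{sec:opt}

The next two statements are Theorems~1 and~2 of \cite{BDPV}, in the numbering of the June 2020 preprint. The inequalities in item (i) of Theorem~\ref{th1} and item (ii) of Theorem~\ref{th2} are obtained here in strict form.

\begin{theorem}\label{th1}
Let $\alpha\in[0,1)$ and $T>0$. Exactly one control $u^*\in\cU_{\alpha,T}$ attains the supremum in \eqref{OCP}. In addition,
\begin{enumerate}
\item[(i)] the value $S^*_{\infty,\alpha,T}$ is strictly decreasing in $\alpha$ and strictly increasing in $T$;
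\item[(ii)] $u^*=u_{T_0^*}$ for a unique $T_0^*\in[0,T)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th2}
Let $\alpha\in[0,1)$ and $T>0$. The function $\psi$ is strictly decreasing on $[0,T]$. The switching time $T_0^*$ equals $0$ when $\psi(0)\leq0$, and is the only zero of $\psi$ in $(0,T)$ when $\psi(0)>0$. In addition,
\begin{enumerate}
\item[(i)] the function $j(\tau):=S_\infty(u_\tau)$ is strictly increasing on $[0,T_0^*]$ and strictly decreasing on $[T_0^*,T]$;
\item[(ii)] $S^T(T_0^*)>S_\herd$, that is, the lockdown starts before the uncontrolled epidemic reaches herd immunity;
\item[(iii)] for $\alpha=0$, the time $T_0^*$ is positive exactly when $T>\frac1\nu\ln\frac{S_0}{S_0-S_\herd}$, and it is then the only $\tau\in(0,T)$ such that
\[
S^\tau(\tau)=\frac{S_\herd}{1-e^{\nu(\tau-T)}}.
\]
\end{enumerate}
\end{theorem}

\subsection{Consequence for the minimal time problem}
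\label{sec:time}

The link with time optimality found in \cite[Theorem~3]{BDPV} also follows. We do not revisit the separate question of which levels can be reached, for which see \cite[Proposition~1]{BDPV}.

\begin{theorem}\label{th3}
Let $\alpha\in[0,1)$ and $\eps>0$. Suppose that there is a smallest $T>0$ for which some $u\in\cU_{\alpha,T}$ satisfies $S_\infty(u)\geq S_\herd-\eps$. For this $T$, the only such $u$ is the solution of \eqref{OCP}.

Conversely, if $0<T'<T$, no control in $\cU_{\alpha,T'}$ satisfies $S_\infty(u)\geq S^*_{\infty,\alpha,T}$.
\end{theorem}

\section{Proofs of the main results}
\label{sec:proofs}

\subsection{Preliminaries}

For each $u\in\cU_{\alpha,T}$, System~\eqref{SIR} has a unique locally Lipschitz solution. Both components stay positive, since each solves a linear homogeneous equation, and the solution is global because $S+I$ decreases. Integrating $\frac{d}{dt}(S+I)=-\nu I$ and $\frac{d}{dt}\ln S=-\beta uI$ gives
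\begin{equation}\label{eq:int}
S(t)+I(t)=S_0+I_0-\nu\int_0^tI\,ds,\qquad
S(t)=S_0\exp\Bigl(-\beta\int_0^tuI\,ds\Bigr).
\end{equation}

\begin{lemma}\label{lem:final}
For $u,v\in\cU_{\alpha,T}$, one has $S_\infty(u)<S_\infty(v)$ if and only if $G(u)<G(v)$.
\end{lemma}

\begin{proof}
By \eqref{eq:int}, $I$ is integrable on $(0,+\infty)$, $S+I$ has a limit, and $S$ has a positive limit. Hence $I$ has a limit, which must be $0$. Also $S_\infty(u)\leq S_\herd$, for otherwise $I$ would increase on $(T,+\infty)$. Letting $t\to+\infty$ in \eqref{eq:int} and using $u=1$ after $T$, we find
\[
\nu G(u)=S_0+I_0-S_\infty(u)+S_\herd\ln\frac{S_\infty(u)}{S_0}.
\]
The right-hand side is a strictly increasing function of $S_\infty(u)\in(0,S_\herd]$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

Let $(S,I)$ be the trajectory of $u$. Set $\delta:=K(u)-K(u_\tau)$ and, for $t\in[0,T]$,
\[
X(t):=\int_0^t(I-I^\tau)\,ds,\qquad Y(t):=\int_0^t(uI-u_\tau I^\tau)\,ds.
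\]

\paragraph{Step 1: the dynamics}
By \eqref{eq:int}, $S+I=S^\tau+I^\tau-\nu X$ and $S=S^\tau e^{-\beta Y}$. Since $1-e^{-z}\leq z$ for every real $z$,
\[
\dot X=I-I^\tau=S^\tau\bigl(1-e^{-\beta Y}\bigr)-\nu X\leq\beta S^\tau Y-\nu X.
\]
As $\dot I^\tau=(\beta u_\tau S^\tau-\nu)I^\tau$, this means that
\begin{equation}\label{eq:diff}
\frac{d}{dt}\Bigl(\frac{X}{I^\tau}\Bigr)\leq\beta\,\frac{S^\tau}{I^\tau}\,(Y-u_\tau X)\qquad\text{a.e.\ on }(0,T).
\end{equation}

\paragraph{Step 2: the bounds on the control}
The definitions of $X$, $Y$ and $\delta$, together with $\alpha\leq u\leq1$, give
\begin{equation}\label{eq:bounds}
\begin{aligned}
Y(t)-X(t)&=-\int_0^t(1-u)I\,ds\ \leq\ 0 &&\text{for }0<t<\tau,\\
Y(t)-\alpha X(t)&=\delta-\int_t^T(u-\alpha)I\,ds\ \leq\ \delta &&\text{for }\tau<t<T.
\end{aligned}
\end{equation}
In both lines the left-hand side is $Y-u_\tau X$. Because $u\neq u_\tau$ and $I>0$, at least one of these inequalities is strict on a nonempty open interval. Integrating \eqref{eq:diff} over $(0,T)$, with $X(0)=0$, therefore yields
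\[
X(T)<\delta\,\beta I^\tau(T)\int_\tau^T\frac{S^\tau}{I^\tau}\,dt.
\]
Finally, $G+K=(1-\alpha)\int_0^TI\,dt$ for every control, whence
\[
G(u)-G(u_\tau)=(1-\alpha)X(T)-\delta<\psi(\tau)\,\delta.
\]
This is \eqref{eq:main}.\qed

\begin{remark}
The reason such a global bound exists is visible in the variables $x=\int_0^tI\,ds$ and $y=\int_0^tuI\,ds$. The criterion $G=x(T)-y(T)$ and the constraints $\alpha\dot x\leq\dot y\leq\dot x$ are linear, and the dynamics $\dot x=S_0+I_0-\nu x-S_0e^{-\beta y}$ has a concave right-hand side. Step~1 replaces the latter with its tangent.
\end{remark}

\subsection{Proof of Theorem~\ref{th1}}
\label{sec:proof1}

\paragraph{Step 1: existence, uniqueness and form of the optimum}
For $0\leq\tau\leq t\leq T$, the point $(S^\tau,I^\tau)(t)$ is reached by following one smooth vector field for time $\tau$ and another for time $t-\tau$. It thus depends continuously on $(\tau,t)$, and $\psi$ is continuous. Moreover $\psi(T)=-1$.
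\begin{itemize}
\item If $\psi(0)>0$, let $T_0^*\in(0,T)$ be a zero of $\psi$. For $\tau=T_0^*$, the right-hand side of \eqref{eq:main} vanishes.
\item If $\psi(0)\leq0$, let $T_0^*=0$. For $\tau=0$, that right-hand side is $\psi(0)K(u)\leq0$, because $K(u_0)=0$.
\end{itemize}
In both cases $G(u)<G(u_{T_0^*})$ for every admissible $u\neq u_{T_0^*}$. By Lemma~\ref{lem:final}, $u^*:=u_{T_0^*}$ is the one and only solution of \eqref{OCP}. Different values of $\tau$ give different controls, so (ii) holds.

\paragraph{Step 2: dependence on the parameters}
As in \cite{BD}, strict monotonicity comes from uniqueness. Let $\alpha\leq\alpha'<1$ and $0<T'\leq T$, with $(\alpha',T')\neq(\alpha,T)$. The set $\cU_{\alpha',T'}$ is contained in $\cU_{\alpha,T}$. It does not contain $u^*$, which equals $\alpha$ on $(T_0^*,T)$. Its optimal control is therefore strictly worse than $u^*$, which is (i).\qed

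\subsection{Proof of Theorem~\ref{th2}}

\paragraph{Step 1: variations of $\psi$ and $j$}
The quantity $K(u_\tau)=(1-\alpha)\int_0^\tau I^T\,dt$ is strictly increasing in $\tau$. For $0\leq\sigma<\tau\leq T$, apply Proposition~\ref{prop:main} to the controls $u_\sigma$ and $u_\tau$ in both orders:
\begin{equation}\label{eq:slopes}
\psi(\tau)<\frac{G(u_\tau)-G(u_\sigma)}{K(u_\tau)-K(u_\sigma)}<\psi(\sigma).
\end{equation}
Hence $\psi$ is strictly decreasing, and the characterization of $T_0^*$ follows from its construction in Section~\ref{sec:proof1}.

If $\sigma<\tau\leq T_0^*$, then $T_0^*>0$ and $\psi(\tau)\geq\psi(T_0^*)=0$, so the quotient in \eqref{eq:slopes} is positive. If $T_0^*\leq\sigma<\tau$, then $\psi(\sigma)\leq\psi(T_0^*)\leq0$, so it is negative. With Lemma~\ref{lem:final}, this gives (i).

\paragraph{Step 2: position with respect to herd immunity}
If $T_0^*=0$, then (ii) is the assumption $S_0>S_\herd$. Otherwise let $\tau=T_0^*$. On $(\tau,T)$ we have $\frac{d}{dt}(1/I^\tau)=(\nu-\alpha\beta S^\tau)/I^\tau$. Integrating this identity and using \eqref{eq:psi}, we obtain\footnote{This form of the switching condition appears in \cite{BPPVS}; see also \cite[Theorem~II.1]{BPSV}.}
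\[
0=\frac{\psi(\tau)}{I^\tau(T)}=\int_\tau^T\frac{\beta S^\tau-\nu}{I^\tau}\,dt-\frac1{I^\tau(\tau)}.
\]
The integral is thus positive, so $S^\tau>S_\herd$ somewhere in $(\tau,T)$. Since $S^\tau$ is nonincreasing, $S^T(\tau)=S^\tau(\tau)>S_\herd$.

\paragraph{Step 3: explicit formulas for total lockdown}
When $\alpha=0$, we have $S^\tau(t)=S^\tau(\tau)$ and $I^\tau(T)/I^\tau(t)=e^{\nu(t-T)}$ for $t\in[\tau,T]$. Formula \eqref{eq:psi} becomes
\[
\psi(\tau)=\frac{S^\tau(\tau)}{S_\herd}\bigl(1-e^{\nu(\tau-T)}\bigr)-1.
\]
The two conditions in (iii) are then $\psi(0)>0$ and $\psi(\tau)=0$, respectively.\qed

\subsection{Proof of Theorem~\ref{th3}}

Let $T$ be minimal, let $u\in\cU_{\alpha,T}$ satisfy $S_\infty(u)\geq S_\herd-\eps$, and suppose that $u\neq u^*$. Then $G(u)<G(u^*)$. For $0<T'<T$, let $v\in\cU_{\alpha,T'}\subset\cU_{\alpha,T}$ be equal to $u^*$ up to time $T'$ and to $1$ afterwards. As $T'\to T$,
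\[
G(v)=\int_0^{T'}(1-u^*)I^{T_0^*}\,dt\longrightarrow G(u^*).
\]
For $T'$ close to $T$, Lemma~\ref{lem:final} then gives $S_\infty(v)>S_\infty(u)$, which contradicts the minimality of $T$. The converse statement is the strict monotonicity in $T$ of Theorem~\ref{th1}(i).\qed

\end{document}
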